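\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{\textbf{A Short Proof of the Characterization of\\ Logarithmic Bregman Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density power divergence (DPD) and the logarithmic density power divergence (LDPD) are standard tools of robust inference. The first is a Bregman divergence made up of three integrals, and the second results from taking the logarithm of each of them. Ray, Pal, Kar and Basu~\cite{RPKB} proved that this operation turns a Bregman divergence into another divergence only when the convex generator is, up to an affine term, a multiple of a power. We give a simpler proof of their result. Moving a little mass between the two steps of a step density and differentiating once gives a linear differential equation for the generator, whose solutions are the powers. No nonlinear differential equation, growth analysis at infinity or distinction of cases is needed.
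\end{abstract}

\section{Introduction}\label{sec1}

Many statistical procedures fit a model by minimizing a divergence between densities, and the choice of divergence governs both their efficiency and their sensitivity to outliers. Two successful choices are the density power divergence (DPD) of~\cite{BHHJ} and the logarithmic density power divergence (LDPD) of~\cite{JHHB}, also known as the $\gamma$-divergence~\cite{FE}. They are built from the same three integrals with the same coefficients. The DPD combines the integrals themselves, and the LDPD combines their logarithms.

This resemblance suggests two ways of looking for new divergences. One may keep the integrals and replace the logarithm; the admissible replacements are determined in~\cite{FDPD}. Or one may keep the logarithm and replace the DPD by another Bregman divergence. Ray, Pal, Kar and Basu~\cite[Proposition 2.1]{RPKB} showed that the second route yields only positive multiples of the LDPD. Power functions are singled out under different hypotheses in~\cite{KF}, through affine invariance, and in~\cite{M}, through a converse of H\"older's inequality for step functions.

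The only earlier proof of the characterization known to us is the one in~\cite{RPKB}. It compares a uniform density with itself, which gives an implicit nonlinear differential equation for the generator, with three unknown exponents. Most of the work goes into solving this equation. The derivative of the generator is shown to be unbounded, by L'Hospital's rule and a contradiction. An auxiliary function is maximized, and limits at zero and at infinity rule out two cases for the exponents. The uniqueness of the maximizer then reduces the equation to a linear one.

In this note we reach the linear equation directly, by varying the first argument of the divergence around a density with two positive values. One of the three logarithms stays constant, and the derivatives of the other two have a common factor which cancels. Differentiating at a minimum is a familiar device in the theory of proper scoring rules and in characterizations of divergences; see, for example, \cite{S}, \cite{KF}, \cite{JB}. Our contribution is the observation that, applied in this way, it replaces all the steps just listed. The setting, the use of uniform densities to constrain the constants and the sufficiency argument follow~\cite{RPKB}. Apart from elementary calculus, the proof relies only on H\"older's inequality.

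\section{Bregman Divergences and Their Logarithmic Forms}\label{sec2}

\subsection{The Ordinary Bregman Divergence}

Densities are probability densities with respect to Lebesgue measure on $\mathbb{R}$, and integrals are taken over $\mathbb{R}$. A functional $D(g,f)$ of two densities is a \textit{divergence} if $D(g,f)\in[0,\infty]$, with $D(g,f)=0$ exactly when $g=f$ almost everywhere.

By a \textit{Bregman function} we mean a strictly convex, differentiable function $B:[0,\infty)\to\mathbb{R}$, the derivative at $0$ being one-sided. (A second derivative is assumed in~\cite{RPKB}, but neither proof uses it.) It generates the Bregman divergence
\[
D_B(g,f)=\int\big[B(g)-B(f)-B'(f)(g-f)\big].
\]
This is unchanged when $B$ is replaced by $B_{std}(y):=B(y)-B(0)-B'(0)y$. As in~\cite{RPKB}, we call $B$ \textit{standard} if $B(0)=B'(0)=0$. Since $B'$ is strictly increasing, a standard $B$ satisfies
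\begin{align}\label{positive}
0<B(y)<yB'(y)\qquad\text{for all } y>0.
\end{align}

\subsection{Logarithmic Bregman Functions}

For standard $B$, the integrand of $D_B$ splits as $[fB'(f)-B(f)]+B(g)-B'(f)g$. Given constants $\alpha_0,\alpha_1,\alpha_2>0$, the logarithmic form of $D_B$ is
\begin{align}\label{logform}
\tilde D_B(g,f):=\alpha_0\log\int\frac{fB'(f)-B(f)}{\alpha_0}
+\alpha_2\log\int\frac{B(g)}{\alpha_2}
-\alpha_1\log\int\frac{B'(f)g}{\alpha_1}.
\end{align}
We set $\log 0=-\infty$ and consider the pairs $(g,f)$ for which the three integrals are finite.\footnote{Nothing is lost by this convention. By convexity, $B'(f)g\le[fB'(f)-B(f)]+B(g)$, with equality where $f=g$. So if the third integral is infinite, (\ref{logform}) has the undefined form $\infty-\infty$. If the third is finite and another is infinite, then $f$ and $g$ are distinct and (\ref{logform}) equals $+\infty$, as a divergence may.} For general $B$ we put $\tilde D_B:=\tilde D_{B_{std}}$, which is Equation~(6) of~\cite{RPKB}. The function $B$ is a \textit{logarithmic Bregman function} (LBF) if $\tilde D_B$ is a divergence for some choice of the three constants.

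The model for this definition is the LDPD with parameter $\alpha>0$,
\begin{align}\label{ldpd}
L_\alpha(g,f):=\log\int f^{1+\alpha}+\frac1\alpha\log\int g^{1+\alpha}-\frac{1+\alpha}{\alpha}\log\int f^\alpha g .
\end{align}
H\"older's inequality states that, when the integrals on the right are finite,
\[
\int f^\alpha g\le\Big(\int f^{1+\alpha}\Big)^{\frac{\alpha}{1+\alpha}}\Big(\int g^{1+\alpha}\Big)^{\frac1{1+\alpha}},
\]
with equality exactly when $f$ and $g$ are proportional almost everywhere. Proportional densities are equal, so $L_\alpha$ is a divergence.

\subsection{When $\tilde D_B$ Is a Divergence}

We can now state and prove the result of~\cite{RPKB}.

\begin{proposition}\label{prop}
Let $B$ be a standard Bregman function and let $\alpha_0,\alpha_1,\alpha_2>0$. Then $\tilde D_B$ is a divergence if and only if there are $K,\alpha>0$ such that
\[
B(y)=Ky^{1+\alpha}\ \text{ for all } y\geq 0,\qquad \alpha_0=\alpha\alpha_2,\qquad \alpha_1=(1+\alpha)\alpha_2 .
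\]
In that case $\tilde D_B=\alpha_0L_\alpha$.
\end{proposition}

\begin{proof}
Suppose that $\tilde D_B$ is a divergence, and define $\alpha$ by $\alpha_1=(1+\alpha)\alpha_2$. Fix $0<s<t$ and two disjoint intervals, each of length $1/(s+t)$. For $|\varepsilon|<s$, let $f_\varepsilon$ be the density equal to $t+\varepsilon$ on the first interval, $s-\varepsilon$ on the second and $0$ elsewhere. Up to an additive constant free of $\varepsilon$, the value of $\tilde D_B(f_\varepsilon,f_0)$ is
\[
\alpha_2\log\big[B(t+\varepsilon)+B(s-\varepsilon)\big]
-\alpha_1\log\big[(t+\varepsilon)B'(t)+(s-\varepsilon)B'(s)\big].
\]
This is smallest at $\varepsilon=0$, so its derivative vanishes there:
\begin{align}\label{key}
\alpha_2\,\frac{B'(t)-B'(s)}{B(t)+B(s)}=\alpha_1\,\frac{B'(t)-B'(s)}{tB'(t)+sB'(s)} .
\end{align}
Cancel $B'(t)-B'(s)>0$ and let $s\downarrow0$. Since $0<B(s)<sB'(s)<sB'(t)\to0$ by~(\ref{positive}), we obtain
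\[
tB'(t)=(1+\alpha)B(t)\qquad\text{for all } t>0 .
\]
Thus $B(t)/t^{1+\alpha}$ has derivative zero, and $B(t)=Kt^{1+\alpha}$. Here $K=B(1)>0$, and $\alpha>0$ by~(\ref{positive}).

For this $B$ and $\alpha_1=(1+\alpha)\alpha_2$, Equation~(\ref{logform}) reads
\begin{align}\label{power}
\tilde D_B(g,f)={}&\alpha_0\log\Big(\frac{\alpha K}{\alpha_0}\int f^{1+\alpha}\Big)
+\alpha_2\log\Big(\frac{K}{\alpha_2}\int g^{1+\alpha}\Big)
-(1+\alpha)\alpha_2\log\Big(\frac{K}{\alpha_2}\int f^\alpha g\Big).
\end{align}
If $f=g$ is a uniform density of height $\theta$, all three integrals equal $\theta^\alpha$, so (\ref{power}) is $(\alpha_0-\alpha\alpha_2)\log\theta^\alpha$ plus a constant. It vanishes for every $\theta>0$, whence $\alpha_0=\alpha\alpha_2$.

Conversely, if $B$ and the constants are as stated, the factors in front of the three integrals in~(\ref{power}) all equal $K/\alpha_2$. Their logarithms cancel and leave $\tilde D_B=\alpha_0L_\alpha$, which is a divergence.
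\end{proof}

Since $\tilde D_B$ depends on $B$ only through $B_{std}$, the LBFs are exactly the functions
\begin{align}\label{all}
B(y)=Ky^{1+\alpha}+ay+b,\qquad K,\alpha>0,\quad a,b\in\mathbb{R}.
\end{align}

The argument also applies when the sample space is $(0,1)$ instead of $\mathbb{R}$. There every uniform density has height at least $1$, so uniform densities alone cannot determine $B(y)$ for $0<y<1$. The densities $f_\varepsilon$, however, are available whenever $t\ge2$. With $h(y):=yB'(y)-(1+\alpha)B(y)$, Equation~(\ref{key}) says that $h(s)+h(t)=0$. Letting $s\downarrow0$ gives $h=0$ on $[2,\infty)$, and taking $t=2$ then gives $h=0$ on $(0,2)$. The rest of the proof is unchanged, with $\theta\ge1$.

\section{Conclusions}\label{sec3}

The logarithmic Bregman functions are those in~(\ref{all}), and the divergences they generate are the positive multiples of the LDPD. The reason is visible in~(\ref{key}). The integrals $\int B(g)$ and $\int B'(f)g$ have the same first variation at $g=f$. When this variation is non-zero, a weighted difference of their logarithms can be stationary only if the integrals are in the ratio of the weights, and only a power function keeps that ratio fixed as $f$ varies.

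\begin{thebibliography}{9}

\bibitem{BHHJ} Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \textit{Biometrika} \textbf{85}, 549--559.

\bibitem{FE} Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \textit{Journal of Multivariate Analysis} \textbf{99}, 2053--2081.

\bibitem{JB} Jana, S. and Basu, A. (2019). A characterization of all single-integral, non-kernel divergence estimators. \textit{IEEE Transactions on Information Theory} \textbf{65}, 7976--7984.

\bibitem{JHHB} Jones, M. C., Hjort, N. L., Harris, I. R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. \textit{Biometrika} \textbf{88}, 865--873.

\bibitem{KF} Kanamori, T. and Fujisawa, H. (2014). Affine invariant divergences associated with proper composite scoring rules and their applications. \textit{Bernoulli} \textbf{20}, 2278--2304.

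\bibitem{M} Matkowski, J. (1994). The converse of the H\"older inequality and its generalizations. \textit{Studia Mathematica} \textbf{109}, 171--182.

\bibitem{RPKB} Ray, S., Pal, S., Kar, S. K. and Basu, A. (2021). Characterizing logarithmic Bregman functions. arXiv:2105.05963.

\bibitem{FDPD} Ray, S., Pal, S., Kar, S. K. and Basu, A. (2023). Characterizing the functional density power divergence class. \textit{IEEE Transactions on Information Theory} \textbf{69}, 1141--1146.

\bibitem{S} Savage, L. J. (1971). Elicitation of personal probabilities and expectations. \textit{Journal of the American Statistical Association} \textbf{66}, 783--801.

\end{thebibliography}

\end{document}
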